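# On the Limits of Sharing a Backup Filter in Blocked Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter (LBF) divides the scores of a model into regions and stores the keys in backup Bloom filters. A recent analysis shows that, with real-valued hash counts, every grouping of regions into filters has the same optimal false positive rate (FPR), and that one shared filter with rounded counts is within a factor 2 of it. We study how far this extends when a query may read only one block of $w$ bits. Our model is the blocked Bloom filter with ideal hashing and Poisson block loads.

When the relaxed hash counts lie in $[K^3/w,K]$, with $\ln w\le K\ll\sqrt w$, we prove a lower bound for every grouping and a nearly matching construction. For $w^{1/3}\ll K\ll\sqrt w$, it shows that separate filters can have $e^{\Omega(K^3/w)}$ times the FPR of a shared one. We then prove that, for fixed $\delta,\epsilon>0$ and large $w$, one filter is within a factor $2+\epsilon$ of every design whose FPR is at least $\exp(-w^{1/2-\delta})$. The exponent $1/2$ is best possible: at FPR $e^{-L}$ with $\sqrt w\ll L\ll w$, sharing can multiply the required space by $e^{\Omega(L^2/w)}$, even with two regions.

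## 1. Introduction

A Bloom filter (BF) answers membership queries with one-sided error (Bloom, 1970). An LBF saves space by first consulting a model that scores each item (Kraska et al., 2018; Mitzenmacher, 2018). Later designs divide the scores into regions and protect each region with its own number of hash functions. The regions may share one backup filter, have one each, or be grouped in some other way.

Anonymous (n.d.) shows that all these architectures tie in the continuous relaxation of the design problem, and concludes that a single filter suffices. That analysis lets the hash positions of an item range over the entire filter. Implementations often confine them to one cache line or page, so that a query costs one memory access.

This restriction changes the problem. The load of a block fluctuates, and false positives come disproportionately from overloaded blocks. In a shared filter, every region is exposed to the fluctuations of all the others. We therefore ask:

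*How small can the blocks be before a single backup filter stops being near-optimal?*

We give three results.

- **A lower bound for every grouping (Theorem 3.1).** For relaxed hash counts in $[K^3/w,K]$, with $\ln w\le K\ll\sqrt w$, we find the leading penalty caused by blocking. It is smallest for one shared filter. Once $K\gg w^{1/3}$, separate filters can lose an unbounded factor.
- **A merging theorem (Theorem 3.3).** For large $w$ and FPRs down to $\exp(-w^{1/2-\delta})$, any collection of filters can be replaced by one filter of the same total size. The loss is a factor $2+\epsilon$ in each region. Nothing is assumed about the score distributions.
- **An example marking the limit (Theorems 4.1 and 4.2).** At FPR $e^{-L}$ with $\sqrt w\ll L\ll w$, staying within a constant factor in FPR with one filter multiplies the space by $e^{\Theta(L^2/w)}$ in the worst case.

Section 2 gives background. Section 3 treats large blocks, Section 4 treats small blocks, and Section 5 concludes. The theorems are proved in the Appendix.

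## 2. Technical Preliminaries and Related Work

### 2.1. Standard and Blocked Bloom Filter

A BF inserts a key by setting $k$ hashed positions of a bit array. It accepts a query if all $k$ positions of the query are set. A *blocked* BF first hashes the item to one block of $w$ bits and draws all its positions inside that block. Putze et al. (2009) analyze its FPR by averaging over a Poisson number of keys per block. Qiao et al. (2011) study word-sized blocks.

### 2.2. Learned Bloom Filter

Fix thresholds dividing the scores into $r$ regions. Region $j$ holds a fraction $p_j>0$ of the $n$ keys and receives a fraction $q_j>0$ of the nonmember queries. Write $a=\ln2$ and $D_{p\|q}=\sum_jp_j\log_2(p_j/q_j)$.

For unblocked filters of total size $m$, Theorems 3.1 and 4.1 of Anonymous (n.d.) give the relaxed optimum

$$k_j^*=\frac{am}{n}+D_{p\|q}-\log_2\frac{p_j}{q_j},\qquad \Phi^*=2^{-am/n-D_{p\|q}},$$

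whatever the grouping. When the $k_j^*$ are nonnegative, rounding them down at most doubles this FPR. We use these formulas only as definitions. They imply

$$\sum_jp_jk_j^*=\frac{am}{n},\qquad q_j2^{-k_j^*}=p_j\Phi^*.\tag{1}$$

### 2.3. Prior Arts in Sharing Backup Filters

Item-dependent hash counts in one array go back to Bruck et al. (2006). Zhong et al. (2008) gave 2- and $(2+\epsilon)$-approximations for the resulting integer program. Bercea et al. (2022) proved information-theoretic space bounds for distribution-aware filters.

For LBFs, Dai & Shrivastava (2020) proposed both a shared and a disjoint architecture. Vaidya et al. (2021) expressed the gain from partitioning as a KL divergence, and Sato & Matsui (2023) accelerated the choice of thresholds. The closest work is Anonymous (n.d.), which compares all groupings.

These analyses do not restrict a query to one block. To our knowledge, the effect of grouping under that restriction has not been determined before.

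*Table 1. Main notation.*

| Symbol | Meaning |
|---|---|
| $w$ | bits per block |
| $\mathcal G_i,\ m_i$ | regions and size of filter $i$ |
| $\mu_j$ | mean number of region-$j$ keys per block of its filter |
| $k_j,\ f_j$ | hash count and FPR of region $j$ |
| $\Phi$ | overall FPR |
| $k_j^*,\ \Phi^*$ | relaxed optimum without blocking |

## 3. Limits of Sharing: the Case of Large Blocks

### 3.1. System Model and Problem Formulation

A *design* consists of a partition $\mathcal G=(\mathcal G_1,\dots,\mathcal G_g)$ of the regions, sizes $m_i>0$ summing to $m$, and integer hash counts $k_j\ge0$.

A block of filter $i$ receives $N_j$ keys from each region $j\in\mathcal G_i$. The $N_j$ are independent Poisson variables with means

$$\mu_j=np_jw/m_i.$$

This is the limit of ideal hashing as $n\to\infty$ with $w$, $p$ and $m_i/n$ fixed, so we treat the $m_i$ as real numbers.

Each key or query of region $j$ uses $k_j$ independent uniform positions in its block. If $X$ is the fraction of set bits in that block, then

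$$f_j=\mathbb E[X^{k_j}],\qquad \Phi=\sum_jq_jf_j,$$

with $f_j=1$ when $k_j=0$. Let $\Phi_{\mathcal G}$ be the infimum of $\Phi$ over designs with grouping $\mathcal G$.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They are absolute unless stated otherwise.

### 3.2. A Lower Bound for Every Grouping

Define the *penalty* of a grouping as

$$\Pi(\mathcal G)=\frac{\ln 2}{2w}\sum_{i=1}^g\frac{\big(\sum_{j\in\mathcal G_i}p_j(k_j^*)^2\big)^2}{\sum_{j\in\mathcal G_i}p_jk_j^*}.$$

**Theorem 3.1.** *Suppose that $\ln w\le K\le c\sqrt w$ and that $K^3/w\le k_j^*\le K$ for all $j$. Then every grouping satisfies*

$$\Phi^*e^{\Pi(\mathcal G)-\xi}\ \le\ \Phi_{\mathcal G}\ \le\ 2\,\Phi^*e^{\Pi(\mathcal G)+\xi},\qquad \xi=O\!\left(\frac{K^2}{w}+\frac{K^5}{w^2}\right).$$

*The implied constant is absolute.*

If $K=o(w^{1/3})$, the penalty vanishes and we recover the unblocked guarantee for every grouping. For larger $K$ the groupings separate. By Cauchy–Schwarz, merging two groups never increases $\Pi$. With $M_t=\sum_jp_j(k_j^*)^t$, the two extremes are

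$$\Pi(\text{one filter})=\frac{a}{2w}\cdot\frac{M_2^2}{M_1},\qquad \Pi(\text{one filter per region})=\frac{a}{2w}\cdot M_3.$$

**Corollary 3.2.** *For $Cw^{1/3}\le K\le c\sqrt w$, there is a two-region instance with $\Phi^*=\Theta(2^{-K})$ on which the optimal FPR with separate filters is at least $e^{K^3/(100w)}$ times that with one filter.*

Indeed, take $p_1=p_2=1/2$, $q_1/q_2=2^{K/2}$ and $m/n=3K/(4a)$. Then $k^*=(K,K/2)$ and $M_3-M_2^2/M_1=K^3/24$. The logarithm of the ratio is at least $aK^3/(48w)-a-2\xi$, which exceeds $K^3/(100w)$ in the stated range.

### 3.3. Merging Backup Filters

Theorem 3.1 proves near-optimality of one filter only while $\xi$ is small, that is, for $K\ll w^{2/5}$. It also restricts the instance. The next theorem goes further by comparing designs directly.

**Theorem 3.3.** *For all $\delta\in(0,1/2)$ and $\epsilon>0$, there is $w_0$ such that the following holds for $w\ge w_0$. For every instance and every design, some single-filter design with the same regions and total size satisfies*

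$$f_j'\le(2+\epsilon)\max\{f_j,\ \exp(-w^{1/2-\delta})\}\qquad\text{for all }j.$$

*If the original design has $\Phi\ge\exp(-w^{1/2-\delta})$, one can also ensure $\Phi'\le(2+\epsilon)\Phi$.*

The value $w_0$ does not depend on $p$, $q$, $r$ or $g$. The comparison therefore also holds after optimizing the thresholds.

The proof describes a filter by finitely many moments of its error exponents $\ln(1/f_j)$. Merging filters averages these moments. For nearly half-full filters, the first moment is, up to a negligible error, a concave function of the load and the higher moments. The merged filter can therefore support all the original exponents. The factor 2 comes from rounding down at the end.

## 4. Limits of Sharing: the Case of Small Blocks

We now show that the exponent $1/2$ in Theorem 3.3 cannot be raised, even if the shared filter receives extra space.

**Theorem 4.1.** *Let $K$ be a multiple of 3 with $C\sqrt w\le K\le cw$. There are a two-region instance and a budget $m$ such that:*

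1. *two filters of total size $m$ achieve $\Phi\le e^{-1.38K}$;*
2. *every single filter of size at most $e^{K^2/(500w)}m$ has $\Phi\ge e^{-1.36K}$.*

In this instance, a populous region needs moderate accuracy and a sparse region needs high accuracy. With few hash functions, the populous region misses its own target. With many, it overloads blocks too often for the sparse region.

The exponent in the space loss has the right order.

**Theorem 4.2.** *For every design of size $m$ and every $K>0$, some single filter of size $3e^{K^2/w}m$ satisfies $f_j'\le2\max\{f_j,2^{-K}\}$ for all $j$.*

## 5. Conclusion

For blocked Bloom filters with large $w$, a single backup filter remains $(2+\epsilon)$-optimal down to FPR $\exp(-w^{1/2-\delta})$, and within that range it can beat separate filters by an unbounded factor. At FPR $\exp(-C\sqrt w)$, it can lose an unbounded factor instead.

We have not settled the interval between these two scales. The results are asymptotic, and we have not optimized their constants for particular cache-line sizes. The lower bounds concern the designs of Section 3.1 and do not cover arbitrary membership structures.

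## References

Aldridge, M. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inf. Theory*, 65(4), 2019.

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. *arXiv:2205.14894*, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13(7), 1970.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, 2006.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF). In *Proc. NeurIPS*, 2020.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 13(2), 1998.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

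Lin, J. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory*, 37(1), 1991.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

Putze, F., Sanders, P., and Singler, J. Cache-, hash-, and space-efficient Bloom filters. *ACM J. Exp. Algorithmics*, 14, 2009.

Qiao, Y., Li, T., and Chen, S. One memory access Bloom filters and their generalization. In *Proc. INFOCOM*, 2011.

Sato, A. and Matsui, Y. Fast partitioned learned Bloom filter. In *Proc. NeurIPS*, 2023.

Vaidya, K., Knorr, E., Mitzenmacher, M., and Kraska, T. Partitioned learned Bloom filters. In *Proc. ICLR*, 2021.

Zhong, M., Lu, P., Shen, K., and Seiferas, J. Optimizing data popularity conscious Bloom filters. In *Proc. PODC*, 2008.

## A. Auxiliary Lemmas

Let $W=-1/\ln(1-1/w)$, so that $w-1<W<w$. Define $\psi(y)=-\ln(1-e^{-y})$, with $\psi(0)=\infty$, and

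$$\phi(x,\theta)=\inf_{y>0}\{x\psi(y)+\theta y\}=(x+\theta)\ln(x+\theta)-x\ln x-\theta\ln\theta.$$

For $x,\theta>0$, the infimum is attained at $y=\ln(1+x/\theta)$. The function $\phi$ is homogeneous of degree one, and $\phi(x,x)=2ax$. Also, $\psi''(y)=1/(4\sinh^2(y/2))\le y^{-2}$.

The function $y\psi(y)$ increases strictly on $(0,a]$ and decreases strictly on $[a,\infty)$. To see this, put $\beta=1-e^{-y}$. The derivative has the sign of $(1-\beta)\ln(1-\beta)-\beta\ln\beta$. This expression vanishes at $0$ and $1/2$, is strictly concave between them, and is antisymmetric about $1/2$. At $y=a$, the function $y\psi(y)$ has value $a^2$ and second derivative $-2(1-a)$.

A *profile* is a finite list of pairs $(\mu_j,x_j)$ of nonnegative reals. Each filter has a profile, with $x_j=k_j$. Define the *load* $\lambda$ of a profile and two associated functions by

$$\lambda=\frac1W\sum_j\mu_jx_j,\qquad \Lambda(\theta)=\sum_j\mu_j\big(e^{\theta x_j/W}-1\big),\qquad J(x)=\sup_{\theta\ge0}\{\phi(x,\theta)-\Lambda(\theta)\}.$$

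If $x$ and all $x_j$ are at most $K$, taking $\theta=x$ and using $e^t-1\le te^t$ gives

$$J(x)\ge x\big(2a-\lambda e^{K^2/W}\big).\tag{2}$$

For a filter, let $Y=\sum_jk_jN_j/W$. Then $\Lambda(\theta)=\ln\mathbb Ee^{\theta Y}$. The first lemma uses the classical method of exponential tilting.

**Lemma A.1.** *Consider a filter with load $\lambda>0$ and hash counts at most $K$. For every integer $k\ge1$,*

$$\mathbb EX^k\ \ge\ \mathbb Ee^{-k\psi(Y)}\ \ge\ e^{-J(k)}\Big(1-\frac{4kK}{W\lambda}\Big).\tag{3}$$

*If also $k<w$, then for every $\theta>0$,*

$$\mathbb EX^k\le(1-k/w)^{-\theta}\,e^{-\phi(k,\theta)+\Lambda(\theta)}.\tag{4}$$

*Proof.* Given $Y$, each bit is set with probability $\beta=1-e^{-Y}$. Jensen's inequality gives the first part of (3).

The maximizer $\theta$ in $J(k)$ satisfies $y:=\ln(1+k/\theta)=\Lambda'(\theta)\ge\lambda$. Let $\tilde{\mathbb E}$ denote expectation under the law with density $e^{\theta Y-\Lambda(\theta)}$. Under this law, $Y$ has mean $y$ and variance $\Lambda''(\theta)\le Ky/W$. Since $k\psi'(y)=-\theta$,

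$$\mathbb Ee^{-k\psi(Y)}=e^{-J(k)}\,\tilde{\mathbb E}e^{-kB(Y)},\qquad B(z)=\psi(z)-\psi(y)-\psi'(y)(z-y).$$

For $z\ge y/2$, the bound on $\psi''$ gives $B(z)\le2(z-y)^2/y^2$. Hence

$$e^{-kB(z)}\ge1-4k(z-y)^2/y^2.$$

This also holds for $0\le z<y/2$, where the right side is negative. Taking expectations proves (3).

For (4), condition on $Y$. Bin occupancies are negatively associated (Dubhashi & Ranjan, 1998), so $u$ specified bits are all set with probability at most $\beta^u$. Reveal the query positions one at a time. Each repeats an earlier one with probability at most $k/w$. The acceptance probability is thus at most

$$\big(\beta+(1-\beta)k/w\big)^k=\exp\big(-k\psi(Y-\ln(1-k/w))\big).$$

Apply $k\psi(z)\ge\phi(k,\theta)-\theta z$ and average over $Y$. ∎

The next argument, a correlation inequality followed by Jensen's inequality, is adapted from group testing (Aldridge, 2019).

**Lemma A.2.** *For a filter with some $k_j>0$, let $\pi_j=1-e^{-k_j/W}$ and $\lambda^\circ=\sum_j\mu_j\pi_j$. Then $\ln(1/f_j)\le w\pi_j\psi(\lambda^\circ)$. Consequently, every design satisfies*

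$$\sum_jp_j\ln(1/f_j)\le a^2m/n.\tag{5}$$

*Proof.* The numbers of keys using each possible set of positions are independent Poisson variables. The event that a given bit is set is increasing in these variables and has probability $1-e^{-\lambda^\circ}$. Increasing events of independent variables are positively correlated (Harris, 1960).

A query with $U$ distinct positions is therefore accepted with probability at least $e^{-U\psi(\lambda^\circ)}$. Since $\mathbb EU=w\pi_j$, Jensen's inequality proves the first claim.

It follows that $\sum_{j\in\mathcal G_i}\mu_j\ln(1/f_j)\le w\lambda^\circ\psi(\lambda^\circ)\le a^2w$. The final bound is trivial if all hash counts vanish. Multiply by $m_i/(nw)$ and sum over $i$. ∎

The last lemma reduces arbitrary filters to nearly half-full ones with bounded hash counts.

**Lemma A.3.** *For each $\rho\in(0,1/10]$, there is $c_\rho>0$ with the following property. Let $K$ be an integer with $1\le K\le c_\rho\sqrt w$. Given any filter, put $e_j=\min\{\ln(1/f_j),K/4\}$. There is a profile with the same $\mu_j$, and at most one additional dummy pair, such that*

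$$0\le x_j\le K,\qquad|\lambda-a|\le\rho,\qquad J(x_j)\ge e_j-O(K^2/w).$$

*Proof.* Call $j$ *heavy* if $k_j>K$, and let $\lambda^{\rm h}=\sum_{j\text{ heavy}}\mu_j\pi_j$.

*Case 1: $|\lambda^\circ-a|\le\rho/2$ and $\lambda^{\rm h}\le\rho/2$.* Set $x_j=\min\{k_j,K\}$. We have $x_j/W\ge\pi_j$ for non-heavy $j$, and $x_j/W\le(1+K/W)\pi_j$ for all $j$. Thus

$$\lambda^\circ-\lambda^{\rm h}\le\lambda\le(1+K/W)\lambda^\circ,$$

which gives $|\lambda-a|\le\rho$.

Truncating hash counts can only decrease $X$. For $1\le k_j\le K$, the claim therefore follows from (3) applied to the truncated filter. For heavy $j$, (2) gives $J(K)\ge K/4$. For $k_j=0$, we have $e_j=0$.

*Case 2: otherwise.* We first show that $\sum_j\mu_je_j\le(1-\rho')a^2w$ for some $\rho'\in(0,1)$ depending only on $\rho$. If $|\lambda^\circ-a|>\rho/2$, this follows from Lemma A.2 and the strict unimodality of $y\psi(y)$.

If not, then $\lambda^{\rm h}>\rho/2$ and $\psi(\lambda^\circ)>0.6$. Every heavy $j$ has $w\pi_j\ge0.9K$, so $e_j\le\frac12w\pi_j\psi(\lambda^\circ)$. Hence

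$$\sum_j\mu_je_j\le w\psi(\lambda^\circ)(\lambda^\circ-\lambda^{\rm h}/2)\le(a^2-0.15\rho)w.$$

Now set $x_j=(1+\rho'/2)e_j/a\le K$. For small $c_\rho$, the load is at most $a$. Add a dummy pair with $x=1$ to make it exactly $a$. By (2), $J(x_j)\ge(1+\rho'/2)(2-e^{K^2/W})e_j\ge e_j$. ∎

## B. Proof of Theorem 3.1

Write $\eta=K^2/w$, $V=a^2W$ and $\Pi=\Pi(\mathcal G)$. Then $\Pi\le K\eta$, and the permitted error is $O(\eta+K\eta^2)$.

**Lower bound for one filter.** Fix a design with grouping $\mathcal G$. Apply Lemma A.3 to each filter, with $\rho=1/10$ and $\lceil8K\rceil$ in place of $K$. Put $u_j=\min\{e_j,J(x_j)\}$, and $u_j=0$ for dummies. Then $0\le u_j\le3K$, and every region satisfies

$$f_j\le e^{-u_j}\le e^{O(\eta)}\big(f_j+e^{-2K}\big).\tag{6}$$

Consider one of the resulting profiles. Let $z_j=a^2x_j/\lambda$, so that $\sum_j\mu_jz_j=V$.

The binary entropy of $t$, in bits, is at most $2\sqrt{t(1-t)}$ (Lin, 1991). Equivalently, $\phi(x,\theta)\le2a\sqrt{x\theta}$. Keep only the linear and quadratic terms of $\Lambda$ and substitute $t=\lambda\theta$. This gives

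$$u_j\le\max_{t\ge0}\Big\{2\sqrt{z_jt}-t-\frac{t^2}{2V^2}\sum_l\mu_lz_l^2\Big\}.$$

In particular, $u_j\le z_j$. Hence $\sigma:=\sum_l\mu_lu_l^2/V^2$ is at most both $\sum_l\mu_lz_l^2/V^2$ and $3K/V$. Using $t^2\ge2tu_j-u_j^2$, we obtain

$$u_j\le\frac{z_j}{1+\sigma u_j}+\frac{\sigma u_j^2}{2},\qquad\text{that is,}\qquad z_j\ge u_j+\frac{\sigma u_j^2}{2}-\frac{\sigma^2u_j^3}{2}.$$

Summing with weights $\mu_j$ yields $V\ge\sum_j\mu_ju_j+\sigma^2V^2/2-O(V\eta^2)$. Since $\sigma^2\ge2s\sigma-s^2$ for every $s$,

$$\sum_j\mu_j(u_j+su_j^2)\le V(1+s^2V/2)+O(V\eta^2).\tag{7}$$

**Summing over filters.** Put $b_j=ak_j^*$. For filter $i$ and $j\in\mathcal G_i$, define

$$s_i=\frac{\sum_{l\in\mathcal G_i}p_lb_l^2}{V\sum_{l\in\mathcal G_i}p_lb_l}\le\frac KV,\qquad \chi_j(u)=s_iu^2-\frac{s_i^2V}{2}u.$$

Then $\sum_jp_j\chi_j(b_j)=(w/W)\Pi\ge\Pi$. Also $|\chi_j'|\le C_1\eta$ on $[0,3K]$ for an absolute constant $C_1$, and we may assume $C_1\eta\le1/2$.

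Use (7) with $s=s_i$, divide by $1+s_i^2V/2=1+O(\eta)$, multiply by $m_i/(nw)$, and sum over $i$. Since $a^2m/n=\sum_jp_jb_j\le K$ by (1), we get

$$\sum_jp_j\big(u_j+\chi_j(u_j)\big)\le\sum_jp_jb_j+O(K\eta^2).$$

With $v_j=b_j-u_j$, it follows that

$$\Pi\le\sum_jp_j\big(v_j+C_1\eta|v_j|\big)+O(K\eta^2).$$

Let $\Delta=\ln\sum_jp_je^{v_j}$. By (5), (6) and Jensen's inequality, $\Delta\ge0$. Every real $y$ satisfies $|y|\le2(e^y-1-y)+2$, and hence

$$y+C_1\eta|y|\le e^y-1+2C_1\eta.$$

Apply this to $y=v_j-\Delta$ and average. We obtain $\Pi\le(1+C_1\eta)\Delta+O(\eta+K\eta^2)$, so $\Delta\ge\Pi-O(\eta+K\eta^2)$.

Finally, (1) and (6) give $e^\Delta\le e^{O(\eta)}(\Phi/\Phi^*+e^{-K})$. As $e^{-K}\le1/w$ and $\Delta\ge0$, we conclude that $\ln(\Phi/\Phi^*)\ge\Delta-O(\eta)$. This proves the lower bound.

**Upper bound.** For $0\le t\le K^3/(2w)$, let $y_j=k_j^*-t>0$ and define

$$S_{i,h}=\sum_{j\in\mathcal G_i}p_jy_j^h,\qquad P(t)=\frac{a}{2w}\sum_i\frac{S_{i,2}^2}{S_{i,1}}.$$

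Since $0<P(t)\le aK^3/(2w)$, some $t$ in this interval satisfies $at=P(t)$. The derivative of $S_{i,2}^2/S_{i,1}$ is $-4S_{i,2}+S_{i,0}(S_{i,2}/S_{i,1})^2$, so $|P'|=O(\eta)$. Thus this $t$ satisfies $at=\Pi+O(K\eta^2)$.

Fix it, put $\bar y_i=S_{i,2}/S_{i,1}\le K$, and choose, for $j\in\mathcal G_i$,

$$x_j=y_j+\frac{\bar y_iy_j^2}{2w},\qquad k_j=\lfloor x_j\rfloor,\qquad m_i=\frac na\sum_{j\in\mathcal G_i}p_jx_j.$$

The equation $at=P(t)$ and (1) give $\sum_im_i=m$. Since $x_j=y_j(1+O(\eta))$, filter $i$ satisfies

$$\sum_j\mu_jx_j=aw,\qquad\sum_j\mu_jx_j^2=aw\,\bar y_i\,(1+O(\eta)).$$

Expanding the exponential gives

$$\Lambda(k_j)\le ak_j+\frac{a\bar y_iy_j^2}{2w}+O(\eta+K\eta^2).$$

By (4) with $\theta=k_j$,

$$\ln(1/f_j)\ge ak_j-\frac{a\bar y_iy_j^2}{2w}-O(\eta+K\eta^2)\ge ak_j^*-at-a-O(\eta+K\eta^2).$$

These inequalities also hold when $k_j=0$. Summing $q_jf_j$ and using (1) finishes the proof. ∎

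## C. Proof of Theorem 3.3

Let $K=\lceil4w^{1/2-\delta}\rceil$ and $\zeta=K/\sqrt W=O(w^{-\delta})$. Fix an integer $d\ge\max\{2,1/(2\delta)\}$, so that $\sqrt W\zeta^{d+1}\to0$. Fix $\gamma\in(0,1/10]$ with $2e^{2\gamma}\le2+\epsilon$. Implied constants in this proof depend only on $d$ and $\gamma$.

**Step 1: moment coordinates.** For $\boldsymbol\lambda\in\mathbb R^d$ near $\boldsymbol\lambda^0=(a,0,\dots,0)$ and $\kappa$ near $0$, define

$$R(\kappa,\boldsymbol\lambda)=\max_{1/2\le y\le2}\Big\{\phi(1,y)-\sum_{t=1}^d\frac{\lambda_t\kappa^{t-1}y^t}{t!}\Big\}.$$

At $(0,\boldsymbol\lambda^0)$, the expression in braces has negative second derivative throughout $[1/2,2]$ and is maximized at $y=1$. By the implicit function theorem, $R$ is smooth nearby. We work in a compact product neighborhood on which $R$ is smooth and $|R-a|\le\gamma$. In particular, $1/2\le R\le1$ there.

Taylor expansion in $\kappa$ defines a smooth upper triangular matrix $A(\boldsymbol\lambda)$ by

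$$\big(\kappa R(\kappa,\boldsymbol\lambda)\big)^t=\sum_{u=t}^dA_{tu}(\boldsymbol\lambda)\kappa^u+O(|\kappa|^{d+1}),\qquad t=1,\dots,d.\tag{8}$$

We have $R=\psi(\lambda_1)$ whenever $\kappa=0$ or $\lambda_2=\dots=\lambda_d=0$. Thus $A_{tt}=\psi(\lambda_1)^t$, the inverse of $A$ is bounded, and $A$ is diagonal when $\lambda_2=\dots=\lambda_d=0$. Define

$$G(\boldsymbol\lambda)=A(\boldsymbol\lambda)\boldsymbol\lambda,\qquad T(\boldsymbol\lambda)=\big(\lambda_1,G_2(\boldsymbol\lambda),\dots,G_d(\boldsymbol\lambda)\big).$$

**Step 2: concavity.** At $\boldsymbol\lambda^0$, the maximizer is $y=1$ for every $\kappa$. Hence $\partial R/\partial\lambda_t=-\kappa^{t-1}/t!$ there. Comparing coefficients gives, for $u\ge2$,

$$A_{1u}(\boldsymbol\lambda)=-\lambda_u/u!+O(\|\boldsymbol\lambda-\boldsymbol\lambda^0\|^2).$$

Since $G_1=\lambda_1\psi(\lambda_1)+\sum_{u\ge2}A_{1u}\lambda_u$, we obtain

$$G_1(\boldsymbol\lambda)=a^2-(1-a)(\lambda_1-a)^2-\sum_{u=2}^d\frac{\lambda_u^2}{u!}+O(\|\boldsymbol\lambda-\boldsymbol\lambda^0\|^3).$$

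So $\boldsymbol\lambda^0$ is a critical point of $G_1$ with negative definite Hessian.

The derivative of $T$ at $\boldsymbol\lambda^0$ is $\operatorname{diag}(1,a^2,\dots,a^d)$, so $T$ has a smooth local inverse. At a critical point, a change of coordinates transforms the Hessian by congruence. Therefore $G_1\circ T^{-1}$ is concave on a small ball $\mathcal B$ around $T(\boldsymbol\lambda^0)$.

Choose $\rho\in(0,1/10]$ so that $\|\boldsymbol\lambda-\boldsymbol\lambda^0\|_\infty\le\rho$ implies $\boldsymbol\lambda\in T^{-1}(\mathcal B)$. Neither $\mathcal B$ nor $\rho$ depends on $w$ or on the design.

**Step 3: the given filters.** Apply Lemma A.3 with this $\rho$ to every filter, and treat dummy pairs as regions for now. In profile $i$, put

$$\kappa_j=x_j/\sqrt W\le\zeta,\qquad\nu_j=\mu_j/\sqrt W,\qquad\lambda_t^{(i)}=\sum_{j\in\mathcal G_i}\nu_j\kappa_j^t.$$

Then $|\lambda^{(i)}_1-a|\le\rho$ and $\lambda^{(i)}_t\le\zeta^{t-1}$. For large $w$, the vector $\boldsymbol\lambda^{(i)}$ of the first $d$ moments lies in $T^{-1}(\mathcal B)$. Expanding $\Lambda$ gives, for $x,y>0$,

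$$\phi(x,xy)-\Lambda(xy)=x\Big[\phi(1,y)-\sum_{t\ge1}\frac{\lambda_t^{(i)}(x/\sqrt W)^{t-1}y^t}{t!}\Big].\tag{9}$$

For $x\le K$, this concave function of $y$ is maximized in $[1/2,2]$, because $\ln(3/2)<\lambda_1^{(i)}$ and $\lambda_1^{(i)}e^{\zeta^2}<\ln3$. Dropping the terms with $t>d$ only increases it. Thus $E_j:=\kappa_jR(\kappa_j,\boldsymbol\lambda^{(i)})$ satisfies

$$\sqrt W E_j\ge J(x_j)\ge\min\{\ln(1/f_j),w^{1/2-\delta}\}-O(\zeta^2).\tag{10}$$

By (8), for $t=1,\dots,d$,

$$\sum_{j\in\mathcal G_i}\nu_jE_j^t=G_t(\boldsymbol\lambda^{(i)})+O(\zeta^d).\tag{11}$$

**Step 4: merging.** Let $\alpha_i=m_i/m$ and $\boldsymbol\lambda^*=T^{-1}\big(\sum_i\alpha_iT(\boldsymbol\lambda^{(i)})\big)$. By Step 2,

$$\sum_i\alpha_iG(\boldsymbol\lambda^{(i)})=G(\boldsymbol\lambda^*)-s\,\mathbf e_1\quad\text{for some }s\ge0,\tag{12}$$

where $\mathbf e_1$ is the first unit vector.

In a single filter of size $m$, the weight of $j\in\mathcal G_i$ becomes $\hat\nu_j=\alpha_i\nu_j$. Since $1/2\le R\le1$, there is $\hat\kappa_j\in[0,2\kappa_j]$ with

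$$\hat\kappa_jR(\hat\kappa_j,\boldsymbol\lambda^*)=E_j.$$

Let $\hat\lambda_t=\sum_j\hat\nu_j\hat\kappa_j^t$, so that $\hat\lambda_t\le2(2\zeta)^{t-1}$. Evaluate the vector $\big(\sum_j\hat\nu_jE_j^t\big)_{t\le d}$ once by (8), and once by (11) and (12). This gives

$$A(\boldsymbol\lambda^*)\hat{\boldsymbol\lambda}=A(\boldsymbol\lambda^*)\boldsymbol\lambda^*-s\,\mathbf e_1+O(\zeta^d).$$

Because $A$ is upper triangular with positive diagonal, $A^{-1}\mathbf e_1$ is a positive multiple of $\mathbf e_1$. Therefore

$$\hat\lambda_t\le\lambda_t^*+O(\zeta^d),\qquad t=1,\dots,d.\tag{13}$$

**Step 5: rounding.** Delete the dummies and give region $j$ the hash count $k_j'=\lfloor\sqrt W\hat\kappa_j\rfloor$. Every moment of the resulting filter is at most the corresponding $\hat\lambda_t$.

Let $y$ be the maximizer in $R(\hat\kappa_j,\boldsymbol\lambda^*)$. Apply (4) with $\theta=yk_j'$, and expand as in (9). Use $k_j'/\sqrt W\le\hat\kappa_j$ and (13) for the terms with $t\le d$. The remaining terms in the bracket sum to $O(\zeta^{2d})$. We obtain

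$$\begin{aligned}\ln(1/f_j')&\ge k_j'\big(R(\hat\kappa_j,\boldsymbol\lambda^*)-O(\zeta^d)\big)-O(\zeta^2)\\&\ge\sqrt WE_j-(a+\gamma)-O\big(\sqrt W\zeta^{d+1}+\zeta^2\big).\end{aligned}$$

These inequalities also hold when $k_j'=0$. For large $w$, the errors here and in (10) total at most $\gamma$. Since $e^{a+2\gamma}\le2+\epsilon$, the first claim follows.

For the second claim, apply the first with $\delta/2$ and $\epsilon/2$. Then

$$\Phi'\le(2+\epsilon/2)\big(\Phi+\exp(-w^{1/2-\delta/2})\big)\le(2+\epsilon)\Phi$$

for large $w$. ∎

## D. Proof of Theorem 4.1

In the stated range, any error of order $\sqrt w+K^2/w$ can be made an arbitrarily small fraction of $K$ by the choice of $C$ and $c$.

**The instance.** Let $k_1=K$, $k_2=K/3$ and $\mu_j=\sqrt We^{-k_j^2/W}$. Set

$$p_j=\frac{\mu_j}{\mu_1+\mu_2},\qquad q_2=4^{-2K/3},\qquad q_1=1-q_2,\qquad m=\frac{2nw}{\mu_1+\mu_2}.$$

**Two filters.** Give region $j$ its own filter with $m/2$ bits and $k_j$ hash functions. Its mean number of keys per block is $\mu_j$. By (4) with $\theta=k_j$,

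$$f_j\le4^{-k_j}\exp\big(\sqrt W+O(K^2/w)\big).$$

Since $q_j4^{-k_j}\le4^{-K}$ for both regions and $\ln4>1.386$, we get $\Phi\le e^{-1.38K}$.

**One filter.** Consider a single filter of size at most $e^{K^2/(500w)}m$, with arbitrary hash counts $h_1,h_2$. For large $C$, the mean number of region-$l$ keys per block is at least

$$\mu_l'=\sqrt W\exp\big(-(k_l^2+K^2/400)/W\big).$$

For $0<s\le8$, let $N=\lceil sW/K\rceil$, which is at most $\sqrt W$. Poisson upper tails increase with the mean, so

$$\Pr(N_l\ge N)\ge e^{-\mu_l'}(\mu_l'/N)^N\ge\exp\big(-\sqrt W-N(k_l^2+K^2/400)/W\big).$$

On this event, $Y\ge sh_l/K$. The first inequality of (3) gives, for $j,l\in\{1,2\}$,

$$\ln(1/f_j)\le h_j\psi(sh_l/K)+sK\Big(\frac{k_l^2}{K^2}+\frac1{400}\Big)+O(\sqrt w+K^2/w),\tag{14}$$

where the first term is read as zero if $h_j=0$.

We use the unimodality of $y\psi(y)$ and the values $\frac16\psi(\frac14)<0.252$ and $\frac32\psi(\frac65)<0.538$. The bounds in the three cases below omit the error term of (14).

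1. **$h_2\le K/6$.** Take $j=l=2$ and $s=3/2$. Since $sh_2/K\le1/4<a$, the first term is at most $\frac K6\psi(\frac14)$. Hence $\ln(1/f_2)\le(0.252+0.171)K$. As $\ln(1/q_2)<0.925K$, we get $\ln(1/(q_2f_2))\le1.348K$.

2. **$h_1\ge3K/2$.** Take $j=l=1$ and $s=4/5$. Since $sh_1/K\ge6/5>a$, the first term is at most $\frac{3K}2\psi(\frac65)$. Hence $\ln(1/f_1)\le(0.538+0.802)K=1.340K$.

3. **$h_2>K/6$ and $h_1<3K/2$.** Take $j=1$, $l=2$ and $s=36/5$. Since $sh_2/K>6/5$ and $\psi$ is decreasing, $\ln(1/f_1)\le(0.538+0.818)K=1.356K$.

These cases are exhaustive. Since $q_1\ge1/2$, each gives $\Phi\ge e^{-1.36K}$ after the error term is restored. ∎

## E. Proof of Theorem 4.2

Set $k_j'=\lfloor\min\{\log_2(1/f_j),K\}\rfloor$. By (5), $\sum_jp_jk_j'\le am/n$. A single filter of size $3e^{K^2/w}m$ therefore satisfies

$$\sum_j\mu_jk_j'\le\frac{aw}{3}e^{-K^2/w}.$$

Let $Z=\sum_jk_j'N_j/w$. Then $X\le Z\le e^{Z-1}$. For $1\le k\le K$,

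$$\ln\mathbb EX^k\le-k+\sum_j\mu_j\big(e^{kk_j'/w}-1\big)\le-k+\frac{ak}{3}\le-ak.$$

Hence $f_j'\le2^{-k_j'}\le2\max\{f_j,2^{-K}\}$, which also holds when $k_j'=0$. ∎
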